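\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Additive estimates of the permanent from a dimension-free number of Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mukerji and Yang place a real $M\times M$ matrix $A$ in the off-diagonal block of a covariance matrix $C$ whose two diagonal blocks are diagonal. From $N$ samples of $\mathcal N(0,C)$ they estimate $\perm(A)$ with mean squared error at most $3^M N^{-1}\prod_i C_{ii}$. We ask for the best possible use of these samples when the variances $C_{ii}$ are known and $A$ is not. We show that the minimax mean squared error is
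\[
\frac{1+o(1)}{N}\prod_{i=1}^{2M}C_{ii}\qquad\text{as $N\to\infty$, uniformly in $M$.}
\]
Thus the number of samples needed for additive error $\epsilon(\prod_iC_{ii})^{1/2}$ is of order $\epsilon^{-2}$, whatever the size of the matrix. The estimator runs in time polynomial in $M$ and $N$, with a very large exponent in $N$. In contrast, every unbiased statistic of a single sample has exponentially large worst-case variance, and with fewer than $M$ samples no estimator of $\det(A)$ improves on the constant $0$ in the worst case.
\end{abstract}

\section{Introduction}

For an $M\times M$ matrix $A$ we write
\[
\perm(A)=\sum_{\sigma\in \mathfrak S_M}\prod_{i=1}^M A_{i\sigma(i)} .
\]
Exact evaluation is $\#P$-hard by Valiant's theorem \cite{V}. Multiplicative approximation is possible in randomized polynomial time for non-negative entries \cite{JSV}. For entries of arbitrary sign one usually settles for an additive error, and the benchmark is the following result of Gurvits \cite{G} (see also \cite{AH}). Here $\|A\|$ is the operator norm.

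\begin{theorem}[Gurvits]\label{gurvits}
Given a real $M\times M$ matrix $A$, one can sample in time $O(M^2)$ a random variable with mean $\perm(A)$ and modulus at most $\|A\|^M$. The average of $N$ copies therefore has mean squared error at most $(\|A\|^{2M}-\perm(A)^2)/N$.
\end{theorem}

Mukerji and Yang \cite{MY} proposed a different route. Let $D$ be a diagonal matrix such that
\begin{equation}\label{embedding}
C=D+\begin{bmatrix}0&A\\A^T&0\end{bmatrix}\succeq0 .
\end{equation}
They call $C$ a \textit{Gaussian embedding} of $A$. One possible choice is $D=\|A\|I$. By Wick's theorem, the product of the $2M$ coordinates of a sample from $\mathcal N(0,C)$ has mean $\perm(A)$, and they prove the following.

\begin{theorem}[Mukerji--Yang]\label{my}
The average $S_N$ of this product over $N$ independent samples from $\mathcal N(0,C)$ satisfies
\[
\Prob(|S_N-\perm(A)|>t)\le\frac{3^M\det D}{t^2N}.
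\]
\end{theorem}

Their estimator never looks at $A$. It only sees the field, whereas Gurvits's algorithm multiplies $A$ by vectors of its own choosing. This suggests a question that does not seem to have been considered. \textit{How many samples of the Gaussian field does it take to learn the permanent?} The factor $3^M$ could be the price of passive and noisy observation. Alternatively, one might expect to need about $M$ samples, as one does to estimate $A$ in operator norm. Our main result is that the answer does not depend on $M$ at all.

\begin{theorem}\label{main}
There are an absolute constant $K$ and a randomized algorithm with the following property. Let $A$ be any real $M\times M$ matrix and let $C$ be as in \eqref{embedding}. Given $D$ and $N\ge1$ independent samples from $\mathcal N(0,C)$, but not $A$, the algorithm returns $S_N$ with
\begin{equation}\label{mainbound}
\E\,(S_N-\perm(A))^2\le\frac{(1+KN^{-1/11})\det D-\perm(A)^2}{N}.
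\end{equation}
It takes time $O(M^2\log(2MN)+MN^K)$ when real arithmetic, square roots and standard normal sampling have unit cost.
\end{theorem}

So $3^M$ in theorem \ref{my} can be replaced by $1+KN^{-1/11}$. For $D=\|A\|I$, the bound \eqref{mainbound} is that of theorem \ref{gurvits} up to a lower order term. Chebyshev's inequality and the median of independent runs give the following.

\begin{corollary}
Let $0<\epsilon,\alpha<1/2$. Given $D$ and $O(\epsilon^{-2}\log(1/\alpha))$ samples from $\mathcal N(0,C)$, one can estimate $\perm(A)$ within $\epsilon\sqrt{\det D}$ with probability at least $1-\alpha$. The implied constant is absolute.
\end{corollary}

The next theorem shows that the leading constant is optimal, that the samples have to be pooled, and that the determinant behaves quite differently. We state it for $D=I$, to which any positive $D$ reduces by scaling. In that case \eqref{embedding} says that $\|A\|\le1$.

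\begin{theorem}\label{lower}
Let $D=I$ and $M\ge1$. All suprema below are over real $M\times M$ matrices with $\|A\|\le1$.
\begin{enumerate}
\item[(i)] Every estimator $S$ based on $N$ samples has $\sup_A\E(S-\perm(A))^2\ge(1-KN^{-1/2})/N$, where $K$ is absolute.
\item[(ii)] If a function $\phi$ of one sample has mean $\perm(A)$ for every such $A$, then $\sup_A\Var\phi\ge(9/8)^M-1$.
\item[(iii)] If $N<M$, every estimator $S$ based on $N$ samples has $\sup_A\E(S-\det(A))^2\ge1$.
\end{enumerate}
\end{theorem}

Thus the usual order of difficulty is reversed in this model: the permanent is easy to learn and the determinant is hard.

We now compare with earlier work. The additive algorithms of \cite{G,AH,CCGP} take the matrix as input, and theorem \ref{main} is not a faster algorithm for that problem. For estimation from samples, the closest results we know are the following. Al-Ghattas, Chen and Sanz-Alonso \cite{ACS} show that substituting the sample covariance into Wick's formula improves on the empirical moment of order $p$. Their constants grow with $p$, and here $p=2M$. Koltchinskii \cite{Ko1,Ko2} obtains the rate $N^{-1/2}$ for sufficiently smooth functionals of a covariance whose dimension or effective rank is at most $N^{c}$, $c<1$. When $D=I$, the effective rank $\tr C/\|C\|$ is at least $M$. Kong and Valiant \cite{KV} estimate spectral moments of a covariance from fewer samples than the dimension, but the permanent is not a function of the spectrum. We know of no earlier bound for the permanent in this model that is independent of $M$, or even sublinear in $M$.

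The proof rests on a dichotomy. If $\|A\|\le1$ and the permanent is not negligible, then $A$ is close to a signed permutation matrix. A few samples reveal that permutation approximately, and a few more give a rough approximation $A_0$ of $A$. We use $A_0$ to build an unbiased statistic of one complex sample. Its variance may be large, but averaging it over random linear combinations of the samples suppresses every Wiener chaos above the second. The second chaos can be computed exactly, and gives the constant $1$.

Several ingredients are borrowed. The statistic is a modification of Glynn's formula \cite{Gl,G,AH}. The dichotomy comes from the work of Berkowitz and Devlin \cite{BD}. Greedy matching of noisy point clouds is studied in \cite{CD,KN}. The construction of $A_0$ is a randomized range finder \cite{HMT}, and its use as a control variate resembles \cite{MMMW}. The averaging step is a Rao--Blackwellization, analogous to forming a $U$-statistic \cite{Ho} with rotations of the sample \cite{La} in place of permutations.

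Section 2 collects background. Section 3 presents the algorithm and analyzes its last step, assuming that $A_0$ is accurate. Section 4 analyzes the preliminary steps and proves theorem \ref{main}. Section 5 proves theorem \ref{lower}.

\section{Background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Logarithms are natural. The letter $K$ denotes absolute constants that may change from line to line.

If $\det D=0$, then $A$ has a zero row or column and the algorithm returns $0$. Otherwise we divide each coordinate by its standard deviation. This divides the permanent by $\sqrt{\det D}$, so from now on $D=I$ and $\|A\|\le1$. A sample is then a pair $(Y,X)$ of vectors in $\mathbb R^M$ with $\E YX^T=A$. We may write
\begin{equation}\label{model}
Y=AX+H\xi,\qquad H=(I-AA^T)^{1/2},
\end{equation}
where $X$ and $\xi$ are independent standard Gaussian vectors. Define
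\[
\Delta(A)=M-\tr A,\qquad \delta(A)=\min_P\Delta(PA),
\]
where $P$ ranges over signed permutation matrices. Note that $\perm(PA)=\perm(P)\perm(A)$ and $\perm(P)=\pm1$. The vector $W=Y-X$ has covariance $\Sigma=2I-A-A^T$. With $Z=A-I$ we have
\begin{equation}\label{traces}
Z^TZ\preceq\Sigma,\qquad ZZ^T\preceq\Sigma,\qquad \|Z\|_F^2\le\tr\Sigma=2\Delta(A),\qquad \tr H^2\le2\Delta(A).
\end{equation}
The last bound holds because $\tr H^2\le\sum_i(1-A_{ii}^2)$.

Let $\cP_k$ be the orthogonal projection onto the Wiener chaos of degree $k$. We use three standard facts. The first is in \cite[Chapters 3 and 5]{BLM} and the others are in \cite[Chapters 4 and 5]{J}.
\begin{enumerate}
\item[(G1)] An $\ell$-Lipschitz real function $\phi$ of a standard Gaussian vector satisfies $\Var\phi\le\ell^2$ and $\E e^{c(\phi-\E\phi)}\le e^{c^2\ell^2/2}$ for all real $c$.
\item[(G2)] Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $\rho$. If $\phi\in L^2$ and $\cP_j\phi=0$ for $j<k$, then $|\E\phi(\xi)\overline{\phi(\xi')}|\le\rho^k\|\phi\|_2^2$.
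\item[(G3)] For $1<p\le2$ we have $\|\cP_k\phi\|_2\le(p-1)^{-k/2}\|\phi\|_p$. For $q\ge2$, a polynomial of degree at most two satisfies $\|\phi\|_q\le(q-1)\|\phi\|_2$.
\end{enumerate}

\begin{lemma}\label{dev}
Let $\xi,\xi'$ be centered, jointly Gaussian real vectors, and let $\Gamma$ be the average of $n$ independent copies of $\xi\xi'^T$. For $N\ge3$, with probability at least $1-N^{-2}$,
\[
\|\Gamma-\E\Gamma\|_F\le8\log N\,\big(\E|\xi|^2\,\E|\xi'|^2/n\big)^{1/2}.
\]
When $\xi=\xi'$, the same statement holds for $|\tr\Gamma-\E\tr\Gamma|$.
\end{lemma}

\begin{proof}
By Wick's theorem, each of the two quantities has second moment at most $2\E|\xi|^2\E|\xi'|^2/n$. By (G3) and Minkowski's inequality, its $L^q$ norm is at most $q$ times its $L^2$ norm. Apply Markov's inequality with $q=2\log N$, and note that $2\sqrt2e<8$.
\end{proof}

A \textit{standard complex Gaussian} vector $\gamma$ has independent circularly symmetric Gaussian coordinates with $\E|\gamma_j|^2=1$. Its monomials $\gamma^{\nu}$ are orthogonal, have squared norm $\nu!$, and lie in the chaos of degree $|\nu|$. Throughout, $x$ is uniform on the torus $\mathbb T^M=\{x\in\mathbb C^M:|x_j|=1\text{ for all }j\}$. For every complex vector $z$,
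\begin{equation}\label{mgf}
\E e^{2\re\langle z,\gamma\rangle}=e^{|z|^2},\qquad \E e^{2\re\langle z,x\rangle}\le e^{|z|^2}.
\end{equation}
Glynn's formula, which follows by expanding the product, is
\begin{equation}\label{glynn}
\perm(A)=\E\prod_i\bar x_i(Ax)_i .
\end{equation}
Together with the arithmetic-geometric mean inequality it gives $|\perm(A)|\le1$.

We also need to know that the permanent is small when $\delta(A)$ is large. A bound of this form was conjectured in \cite{BD}. The bounds proved there depend on $M$, so we include a proof that follows their method. It serves only as a tool, and we claim no priority for it. It uses the inequality of K\"onig, Sch\"utt and Tomczak-Jaegermann \cite{KST} (quoted as \cite[Theorem 4]{BD}),
\begin{equation}\label{kst}
\E\Big|\sum_jz_jx_j\Big|\le\frac{\sqrt\pi}{2}|z|+\Big(1-\frac{\sqrt\pi}2\Big)\max_j|z_j| .
\end{equation}

\begin{lemma}\label{stab}
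If $A$ is real and $\|A\|\le1$, then $|\perm(A)|\le3e^{-\delta(A)/900}$.
\end{lemma}

\begin{proof}
Let $\delta_0=\sum_i(1-\max_j|A_{ij}|)$. Entries of modulus greater than $3/4$ lie in distinct rows and columns. Extend their positions to a permutation, and choose signs that make the selected entries non-negative. This shows that $\delta(A)\le4\delta_0$.

Let $\Phi(x)$ be the distance from $(Ax,(I-A^TA)^{1/2}x)$ to $\mathbb T^M\times\{0\}$. It is $1$-Lipschitz in $x$, and
\[
\Phi^2=\sum_i(|(Ax)_i|-1)^2+M-|Ax|^2=2\sum_i(1-|(Ax)_i|).
\]
By \eqref{glynn} and $s\le e^{s-1}$ we have $|\perm(A)|\le\E e^{-\Phi^2/2}$. By \eqref{kst}, $\E\Phi^2\ge(2-\sqrt\pi)\delta_0$.

Write $x_j=\exp(2\pi\mathrm iF(\xi_j))$, where $F$ is the normal distribution function and the $\xi_j$ are independent standard normals. Then $\Phi$ is $\sqrt{2\pi}$-Lipschitz in $\xi$. With $\mu=\E\Phi$, (G1) gives $\mu^2\ge\E\Phi^2-2\pi$ and $\Prob(\Phi\le\mu/2)\le e^{-\mu^2/(16\pi)}$. Hence
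\[
|\perm(A)|\le e^{-\mu^2/(16\pi)}+e^{-\mu^2/8}\le2e^{1/8}\exp\Big(-\frac{2-\sqrt\pi}{64\pi}\,\delta(A)\Big),
\]
which implies the claim.
\end{proof}

\section{The Algorithm and Analysis}

\subsection{The algorithm}

Put $\kappa=2/\sqrt\pi$. Given a real matrix $A_0$ and vectors $U,V\in\mathbb C^M$ with all $U_j\neq0$, define
\begin{equation}\label{deff}
f(U,V)=\prod_{i=1}^M\bar x_i\big(A_0x+\kappa(V-A_0U)\big)_i,\qquad x_j=U_j/|U_j| .
\end{equation}
If $N$ is below a sufficiently large absolute constant $N_0$, the algorithm returns $0$. Otherwise we set
\[
L=1000\log N,\quad \Lambda=603L,\quad m=\lceil10\log N\rceil,\quad r=\lfloor N^{2/5}\rfloor,\quad n=N-m-r-r^2 .
\]
We also let $a=213\cdot603000$, so that $e^{213\Lambda}=N^a$, and $J=N^{16a+50}$. Each of the following steps uses fresh samples.

\begin{enumerate}
\item Take $m$ samples, and let $\mathbf X_j,\mathbf Y_i\in\mathbb R^m$ list the observed values of $X_j$ and $Y_i$. Go through the triples $(i,j,s)$, $s=\pm1$, in increasing order of $|s\mathbf Y_i-\mathbf X_j|$. Accept a triple if row $i$ and column $j$ are both unused, and then set $P_{ji}=s$. This yields a signed permutation matrix $P$. Replace $Y$ by $PY$ in all remaining samples.
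\item Take $r$ samples and let $\widehat\Sigma$ be the average of $WW^T$, where $W=Y-X$. If $\tr\widehat\Sigma>\Lambda$, return $0$. Otherwise let $\Pi$ be the orthogonal projection onto the range of $\widehat\Sigma$.
\item Take $r^2$ samples, let $\widehat Z$ be the average of $(\Pi W)(\Pi X)^T$, and set $A_0=I+\widehat Z$.
\item Take the last $n$ samples $(Y^{(s)},X^{(s)})$. Draw a uniformly random orthonormal pair $u,v\in\mathbb R^n$, put $\omega=(u+\mathrm iv)/\sqrt2$, and evaluate
\[
f\Big(\sum_s\omega_sX^{(s)},\ \sum_s\omega_sY^{(s)}\Big).
\]
Average this over $J$ independent choices of $\omega$, and let $S$ be the point of $[-1,1]$ nearest to the average. Return $\perm(P)S$.
\end{enumerate}

Step 1 takes time $O(M^2\log(2MN))$. If $\Pi$ is stored through an orthonormal basis of its range, the other steps take time $O(MN^K)$.

In the rest of this section we analyze step 4, and $A$ denotes the matrix after step 1. We treat $A_0$ as fixed, write $R=A-A_0$, and assume that for some $\eta\le1/10$,
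\begin{equation}\label{hyp}
\Delta(A)\le\Lambda,\qquad\|R\|_F^2\le5\Lambda,\qquad\|R\|\le\eta,\qquad\|R+R^T\|_F\le\eta .
\end{equation}

\subsection{Moments of the statistic}

Fix $\omega$. By \eqref{model}, the arguments of $f$ in step 4 are $U$ and $V=AU+Hg$, where
\[
\Xi=(U,g)=\sum_s\omega_s\,(X^{(s)},\xi^{(s)})
\]
is a standard complex Gaussian vector in $\mathbb C^{2M}$. We regard $f$ as a function of $\Xi$. Put $d_j=\kappa|U_j|-1$ and $\zeta_j=d_jx_j$. The variables $x,d_1,\dots,d_M,g$ are independent. We have $\E d_j=0$, and $\E e^{cd_j}\le e^{c^2/2}$ by (G1). Moreover $f=f_1$, where
\[
f_t=\prod_i\bar x_i\big(Ax+t(R\zeta+\kappa Hg)\big)_i,\qquad t\in\mathbb C .
\]
Let $A_d=A+R\diag(d)$, so that $Ax+R\zeta=A_dx$. Averaging $f$ over $g$ amounts to setting $g=0$. Averaging next over $x$ gives $\perm(A_d)$ by \eqref{glynn}. The columns of $A_d$ are independent and their means are the columns of $A$. Therefore
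\begin{equation}\label{unbiased}
\E f=\perm(A).
\end{equation}

\begin{lemma}\label{moment}
If $1\le p\le2$, $|t|\le1$ and $p|t|^2\le5/4$, then $\E|f_t|^p\le e^{213\Lambda|t|^2}$.
\end{lemma}

\begin{proof}
Put $\lambda=p/2\le1$, $\theta=\lambda\kappa^2|t|^2\le4/5$, $w=tR\zeta$ and $Q=(I-\theta H^2)^{-1}$. Since
\[
Q^{-1}=(1-\theta)I+\theta AA^T\succeq AA^T,
\]
we have $\|Q\|\le5$, $\|Q^{1/2}A\|\le1$ and $\|QA\|^2\le5$. Using $s\le e^{s-1}$ and integrating over $g$,
\begin{align*}
\E|f_t|^p&\le\E\exp\big(\lambda|Ax+w+t\kappa Hg|^2-\lambda M\big)\\
&=\det Q\cdot\E\exp\big(\lambda|Q^{1/2}(Ax+w)|^2-\lambda M\big)\\
&\le\det Q\cdot\E\exp\big(2\re\langle\lambda QAx,w\rangle+5\lambda|w|^2\big).
\end{align*}
By \eqref{traces}, $\det Q\le\exp(5\theta\tr H^2)\le e^{13\Lambda|t|^2}$.

Let $\gamma,\gamma'$ be new independent standard complex Gaussian vectors, and let $z=\lambda QAx+\sqrt{5\lambda}\,\gamma$. By \eqref{mgf}, the last expectation equals $\E e^{2\re\langle z,w\rangle}$. The exponent has the form $\sum_jc_jd_j$, where $c_j$ is real, depends only on $(x,\gamma)$, and satisfies $|c_j|\le2|t||(R^Tz)_j|$. We integrate over $d$ and then use \eqref{mgf} twice more:
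\begin{align*}
\E e^{2\re\langle z,w\rangle}&\le\E e^{2|t|^2|R^Tz|^2}=\E e^{2\re\langle\sqrt2|t|R\gamma',\,z\rangle}\\
&\le\E e^{20|t|^2|R\gamma'|^2}=\det(I-20|t|^2R^TR)^{-1}.
\end{align*}
The second inequality uses $\lambda^2\|QA\|^2+5\lambda\le10$. Since $20\|R\|^2\le1/5$, the right-hand side is at most $e^{40|t|^2\|R\|_F^2}\le e^{200\Lambda|t|^2}$.
\end{proof}

For $t=1$ this controls only $\|f\|_{5/4}$. For small $t$ it controls the $L^2$ norm, which is enough to bound each chaos separately.

\begin{lemma}\label{chaos}
We have $\|\cP_kf\|_2\le K\Lambda^k$ for all $k$, and $\cP_kf=0$ for odd $k$.
\end{lemma}

\begin{proof}
The second claim holds because $f$ is invariant under $\Xi\mapsto e^{\mathrm i\vartheta}\Xi$, and in particular is even.

Write $f_t=\sum_lt^lf^{[l]}$. Parseval's identity on the circle $|t|=\Lambda^{-1/2}$ and lemma \ref{moment} with $p=2$ give $\|f^{[l]}\|_2\le K\Lambda^{l/2}$. The function $f^{[l]}$ is a linear combination of products
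\[
g^\nu\prod_jx_j^{\alpha_j+\beta_j-1}d_j^{\beta_j},\qquad \alpha_j,\beta_j\ge0,\quad|\nu|+\sum_j\beta_j=l .
\]
Consider the $j$th factor, which is a function of $U_j$. If $\beta_j=1$, it has mean zero. If $\beta_j\ge2$, its angular frequency is at least $\beta_j-1$, so it is orthogonal to all polynomials in $U_j,\bar U_j$ of degree less than $\beta_j-1$. In every case it has no chaos component of degree less than $\beta_j/2$. By independence, $\cP_kf^{[l]}=0$ for $l>2k$. Summing over $l\le2k$ proves the first claim.
\end{proof}

\subsection{The second chaos}

Let $G_{ij}$ be the permanent of $A$ with row $i$ and column $j$ deleted. Then $(A^TG)_{lj}$ is the permanent of $A$ with column $j$ replaced by column $l$. Hence
\[
A^TG=\perm(A)I+\Theta,
\]
where $\Theta$ has zero diagonal. Let $R_l$ be the $l$th column of $R$. For $l\ne j$, let $T_{lj}$ be the permanent of $A$ with columns $l$ and $j$ both replaced by $R_l$, and put $T_{jj}=0$.

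\begin{lemma}\label{minors}
We have
\begin{equation}\label{budget}
\perm(A)^2+\|HG\|_F^2+\tfrac12\|\Theta\|_F^2\le1,
\end{equation}
and $\|T\|_F+\|R^TG+G^TR\|_F\le K\eta\sqrt\Lambda$.
\end{lemma}

\begin{proof}
The vector $V=AU+Hg$ is a standard complex Gaussian, so $\prod_iV_i$ has $L^2$ norm $1$. Expand it in monomials of $(U,g)$. The coefficients of
\[
\prod_{q}U_q,\qquad g_l\prod_{q\ne j}U_q,\qquad U_l\prod_{q\ne j}U_q\quad(l\ne j)
\]
are $\perm(A)$, $(HG)_{lj}$ and $\Theta_{lj}/2$. The squared norms of these monomials are $1$, $1$ and $2$. Bessel's inequality gives \eqref{budget}.

Next let $w$ be a real unit vector, and let $y$ be uniform on the unit circle and independent of $x$. By $s\le e^{s-1}$ and \eqref{mgf},
\[
\E\prod_i|(Ax+yw)_i|^2\le\E e^{1+2\re\langle Ax,\,yw\rangle}\le e^2 .
\]
In the polynomial $\prod_i(Ax+yw)_i$, the coefficient of $y\prod_{q\ne j}x_q$ is $(G^Tw)_j$. By Parseval's identity, $\|G\|\le e$. If $R_l\ne0$ and $w=R_l/|R_l|$, the coefficient of $y^2\prod_{q\ne j,l}x_q$ is $T_{lj}/(2|R_l|^2)$. Hence
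\[
\|T\|_F^2\le4e^2\sum_l|R_l|^4\le4e^2\|R\|^2\|R\|_F^2\le K\eta^2\Lambda .
\]
Finally, $G=\perm(A)I+\Theta-Z^TG$. By \eqref{budget} and \eqref{traces},
\[
\|R^TG+G^TR\|_F\le\|R+R^T\|_F+2\|R\|\big(\sqrt2+e\sqrt{2\Lambda}\big)\le K\eta\sqrt\Lambda .\qedhere
\]
\end{proof}

\begin{proposition}\label{second}
There is a real $2M\times2M$ matrix $h$ such that $\cP_2f=\Xi^Th\bar\Xi-\tr h$ and
\[
\frac1{\sqrt2}\|h+h^T\|_F\le\sqrt{1-\perm(A)^2}+K\eta\sqrt\Lambda .
\]
\end{proposition}

\begin{proof}
By phase invariance, $\cP_2f$ lies in the span of the orthonormal functions $\Xi_b\bar\Xi_c-1_{b=c}$. Its coefficients are $h_{bc}=\E f\,(\bar\Xi_b\Xi_c-1_{b=c})$. Since $f$ is a holomorphic polynomial in $g$, these vanish when $\Xi_c$ is a coordinate of $g$.

For the other entries we integrate over $g$ and $x$ first, as in \eqref{unbiased}. The integration over the moduli then uses
\begin{gather*}
\E|U_j|=1/\kappa,\qquad\E d_j(|U_j|^2-1)=\tfrac12,\\
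\E|U_j|d_j=\kappa(1-\tfrac\pi4),\qquad\E|U_j|d_j^2=\tfrac{\kappa(\pi-2)}4 .
\end{gather*}
A minor of $A_d$ that omits column $j$ is independent of $|U_j|$, so
\[
\E f\bar g_lU_j=\kappa\,\E|U_j|\sum_iH_{il}G_{ij}=(HG)_{lj}.
\]
Expanding along column $j$ gives
\[
\E f(|U_j|^2-1)=\E\perm(A_d)(|U_j|^2-1)=\tfrac12(R^TG)_{jj}.
\]
For $l\ne j$, let $A_d^{lj}$ be $A_d$ with column $j$ replaced by column $l$. Its permanent is quadratic in $d_l$, does not involve $d_j$, and is affine in each of the other $d_q$. Therefore
\[
\E f\bar U_lU_j=\tfrac12\E|U_l||U_j|\perm(A_d^{lj})=\tfrac\pi8\Theta_{lj}+(1-\tfrac\pi4)(R^TG)_{lj}+\tfrac{\pi-2}8T_{lj}.
\]
It follows that $h=h_0+h_1$, where
\[
h_0=\begin{bmatrix}\frac\pi8\Theta&0\\HG&0\end{bmatrix},\qquad\|h_1+h_1^T\|_F\le\|R^TG+G^TR\|_F+\|T\|_F .
\]
Since $\pi^2/32<1/2$, inequality \eqref{budget} gives
\[
\tfrac12\|h_0+h_0^T\|_F^2\le\tfrac{\pi^2}{32}\|\Theta\|_F^2+\|HG\|_F^2\le1-\perm(A)^2 .
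\]
Lemma \ref{minors} bounds the contribution of $h_1$.
\end{proof}

\subsection{Averaging over combinations of the samples}

We now let $\omega$ vary and write $\Xi_\omega$ for the vector $\Xi$. For a function $\phi$ of $\Xi$, put $\cA\phi=\E_\omega\phi(\Xi_\omega)$. This is a function of the $n$ samples, and $\|\cA\phi\|_2\le\|\phi\|_2$.

\begin{lemma}\label{average}
If $k\ge2$ is even, $\phi\in L^2$, and $\cP_j\phi=0$ for $j<k$, then $\|\cA\phi\|_2\le(4k/n)^{k/4}\|\phi\|_2$. Moreover,
\[
\|\cA\cP_2f\|_2^2=\frac1{2n}\|h+h^T\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $\omega'$ be an independent copy of $\omega$, built from the pair $(u',v')$. Let $\Omega$ be the $2\times2$ matrix of inner products between $(u,v)$ and $(u',v')$. Given $\omega$ and $\omega'$, the vectors $\sqrt2\,\Xi_\omega$ and $\sqrt2\,\Xi_{\omega'}$, viewed in $\mathbb R^{4M}$, are standard Gaussian with cross-covariance $\Omega\otimes I$. By (G2),
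\[
\|\cA\phi\|_2^2=\E\,\phi(\Xi_\omega)\overline{\phi(\Xi_{\omega'})}\le\E\|\Omega\|_F^k\;\|\phi\|_2^2 .
\]
Each entry of $\Omega$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^n$, so its $k$th moment is at most $(k/n)^{k/2}$. Minkowski's inequality gives $\E\|\Omega\|_F^k\le(4k/n)^{k/2}$.

For the second claim, note that $\E\omega_s\bar\omega_{s'}=1_{s=s'}/n$. So $\cA\cP_2f$ is the average of $z^Thz-\tr h$ over the $n$ independent real standard Gaussian vectors $z=(X^{(s)},\xi^{(s)})$. Each term is centered with variance $\frac12\|h+h^T\|_F^2$.
\end{proof}

\begin{proposition}\label{stepfour}
Under \eqref{hyp}, the value $S$ in step 4 satisfies
\[
\|S-\perm(A)\|_2\le\frac{\sqrt{1-\perm(A)^2}+K\eta\sqrt\Lambda}{\sqrt n}+\frac{K\Lambda^4}N .
\]
\end{proposition}

\begin{proof}
We may assume that $N_0$ is so large that $n\ge N/2$ and $\Lambda^4\le n$. Put $\beta=N^{8a+24}$ and $k_0=4(8a+25)$. Split $f=f'+f''$, where $f'=f1_{|f|\le\beta}$. Lemma \ref{moment} gives $\E|f|^{5/4}\le N^a$. Hence
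\[
\E|f''|^{9/8}\le\beta^{-1/8}N^a=N^{-3},\qquad\text{and so}\qquad\|f''\|_1\le\|f''\|_{9/8}\le N^{-2}.
\]
Let $\bar f$ and $\bar f'$ be the averages of $f$ and $f'$ over the $J$ choices of $\omega$. Let $S'$ be the point of $[-1,1]$ nearest to $\bar f'$. Projection onto $[-1,1]$ is $1$-Lipschitz, so
\[
\|S-S'\|_2^2\le2\E|\bar f-\bar f'|\le2N^{-2},\qquad|S'-\perm(A)|\le|\bar f'-\perm(A)| .
\]
Conditioning on the samples shows that $\|\bar f'-\cA f'\|_2\le\beta/\sqrt J=1/N$.

It remains to estimate $\cA f'-\perm(A)$. By \eqref{unbiased} and lemma \ref{chaos},
\[
f'-\perm(A)=\cP_2f+\sum_{\substack{4\le k<k_0\\k\text{ even}}}\cP_kf-\sum_{k<k_0}\cP_kf''+\sum_{k\ge k_0}\cP_kf' .
\]
Apply $\cA$ and take $L^2$ norms, recalling that $k_0$ is an absolute constant. By lemma \ref{average} and proposition \ref{second}, the first term gives the first term of the claimed bound. By lemmas \ref{chaos} and \ref{average}, the second contributes at most
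\[
K\sum_{4\le k<k_0}(\Lambda^4/n)^{k/4}\le K\Lambda^4/N .
\]
By (G3), the third contributes at most $k_08^{k_0/2}N^{-2}$. By lemma \ref{average}, the fourth contributes at most $(4k_0/n)^{k_0/4}\beta\le K/N$.
\end{proof}

\section{Adjusting the Samples}

\subsection{Finding a signed permutation}

In this subsection $A$ is the matrix before step 1. Since $m$ does not grow with $M$, a noisy coordinate cannot in general be matched to its partner by a nearest neighbor search. The greedy rule succeeds because it removes the less noisy coordinates first.

\begin{proposition}\label{align}
If $\delta(A)\le L$, then step 1 gives $\Delta(PA)\le201L$ with probability $1-O(N^{-2})$, however ties are broken.
\end{proposition}

\begin{proof}
After relabeling the $Y_i$ and changing their signs, we may assume that $\Delta(A)\le L$. Put $\delta_l=1-A_{ll}\ge0$, and call $l$ \textit{light} if $\delta_l\le1/100$. At most $100L$ indices are not light. Call a triple $(i,j,s)$ \textit{wrong} if $i\ne j$ or $s=-1$.

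Let $(i,j,s)$ be wrong and let $l\in\{i,j\}$ be light. If $i\ne j$, then $A_{ij}^2\le1-A_{ll}^2\le1/50$. If $i=j$, then $s=-1$ and $A_{ii}>0$. In both cases $sY_i-X_j$ has variance at least $1$, while $Y_l-X_l$ has variance $2\delta_l$. For $\delta_l>0$ put $\lambda=1/(16\delta_l)$. The Markov and Cauchy--Schwarz inequalities give
\begin{align}
\Prob\big(|s\mathbf Y_i-\mathbf X_j|\le|\mathbf Y_l-\mathbf X_l|\big)&\le\Big(\E e^{2\lambda|\mathbf Y_l-\mathbf X_l|^2}\;\E e^{-2\lambda|s\mathbf Y_i-\mathbf X_j|^2}\Big)^{1/2}\notag\\
&\le\Big(\frac2{1+4\lambda}\Big)^{m/4}\le(8\delta_l)^{m/4}.\label{confuse}
\end{align}
The final bound also holds when $\delta_l=0$.

Suppose that step 1 accepts a wrong triple containing a light index, and let $(i,j,s)$ be the first one. Let $l\in\{i,j\}$ be light. The only earlier triple that could have used row $l$ or column $l$ is $(l,l,1)$. That triple was not accepted, since it conflicts with $(i,j,s)$. So row $l$ and column $l$ are both unused, and $(l,l,1)$ has not yet been examined. Thus the event in \eqref{confuse} holds for every light $l\in\{i,j\}$.

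For light $l$ put $q_l=(8\delta_l)^{m/8}\le1$. The condition just obtained has probability at most $q_iq_j$ if $i$ and $j$ are both light, and at most $q_l$ if only $l$ is light. Also
\[
q:=\sum_{l\text{ light}}q_l\le8L(0.08)^{m/8-1}\le100LN^{-3}.
\]
A union bound shows that the probability of accepting such a triple is at most $2q^2+400Lq=O(N^{-2})$. Outside this event, $(l,l,1)$ is accepted for every light $l$. The light indices then contribute at most $L$ to $\Delta(PA)$, and each other index contributes at most $2$.
\end{proof}

\subsection{Approximating the matrix}

We now condition on step 1 and again write $A$ for $PA$.

\begin{proposition}\label{pilot}
With probability $1-O(N^{-2})$, the following holds. If step 2 returns $0$, then $\Delta(A)>201L$. Otherwise \eqref{hyp} holds with $\eta=KN^{-1/10}\log N$.
\end{proposition}

\begin{proof}
Write $\Delta=\Delta(A)$ and $\tau=16\Delta\log N/\sqrt r$. For $N\ge N_0$ we have $\tau\le\Delta$. By lemma \ref{dev}, with probability at least $1-2N^{-2}$,
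\[
|\tr\widehat\Sigma-2\Delta|\le\tau,\qquad\|\widehat\Sigma-\Sigma\|_F\le\tau .
\]
On this event $\Delta\le\tr\widehat\Sigma\le3\Delta$. So $\Delta>201L$ if step 2 returns $0$, and $\Delta\le\Lambda$ if it does not.

Consider the second case. Put $\Pi^\perp=I-\Pi$ and $R'=Z-\Pi Z\Pi=Z\Pi^\perp+\Pi^\perp Z\Pi$. Since $\widehat\Sigma=\Pi\widehat\Sigma\Pi$, we have $\|\Pi^\perp\Sigma\Pi^\perp\|\le\tau$. Then \eqref{traces} gives
\[
\|R'\|\le2\sqrt\tau,\qquad\|R'\|_F^2\le\|Z\|_F^2\le2\Lambda .
\]
Also $R'+R'^T=(\widehat\Sigma-\Sigma)-\Pi(\widehat\Sigma-\Sigma)\Pi$, so $\|R'+R'^T\|_F\le\tau$.

Given $\Pi$, the matrix $\widehat Z$ has mean $\Pi Z\Pi$. Moreover $\E|\Pi W|^2\le2\Lambda$ and $\E|\Pi X|^2\le r$. By lemma \ref{dev}, with probability at least $1-N^{-2}$,
\[
\|\widehat Z-\Pi Z\Pi\|_F\le8\log N\sqrt{2\Lambda/r}.
\]
Now $R=R'-(\widehat Z-\Pi Z\Pi)$ and $\tau\le KN^{-1/5}\log^2N$. For $N\ge N_0$ these estimates give \eqref{hyp}, including $\eta\le1/10$.
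\end{proof}

\begin{proof}[Proof of theorem \ref{main}]
For $N<N_0$, the bound \eqref{mainbound} follows by enlarging $K$. Let $N\ge N_0$. The squared error never exceeds $4$, so the exceptional events of propositions \ref{align} and \ref{pilot} contribute $O(N^{-2})$.

Outside these events, if step 2 returns $0$ then $\Delta(PA)>201L$, and hence $\delta(A)>L$. By lemma \ref{stab}, the squared error is then at most $9N^{-2}$.

Otherwise we apply proposition \ref{stepfour} to $PA$, conditionally on steps 1--3. Here
\[
n=N-O(N^{4/5}),\qquad\eta\sqrt\Lambda=O(N^{-1/10}\log^{3/2}N)=O(N^{-1/11}).
\]
Squaring the bound shows that the conditional mean squared error is at most
\[
(1-\perm(A)^2+KN^{-1/11})/N .
\]
This proves \eqref{mainbound} for $D=I$, and the general case follows by scaling.
\end{proof}

\section{Lower Bounds}

\begin{proof}[Proof of theorem \ref{lower}]
(i) Take $A=\diag(\rho,1,\dots,1)$, so that $\perm(A)=\rho$. Only the pair $(X_1,Y_1)$ carries information about $\rho$, and its Fisher information is $I(\rho)=(1+\rho^2)/(1-\rho^2)^2$. Give $\rho$ the prior density $w(\rho)=c^{-1}\cos^2(\pi\rho/(2c))$ on $[-c,c]$, where $c=N^{-1/4}/2$. The van Trees inequality \cite{GL} bounds the Bayes risk from below by
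\[
\Big(N\int Iw+\int\frac{(w')^2}{w}\Big)^{-1}\ge\Big(N(1+Kc^2)+\frac{\pi^2}{c^2}\Big)^{-1}\ge\frac{1-KN^{-1/2}}N .
\]

(ii) Take $A=\rho\diag(s_1,\dots,s_M)$, with $\rho=\sqrt3/2$ and independent uniform signs $s_i$. The variables $\psi_i=\E[s_i\mid X_i,Y_i]$ are independent, and $\psi_i$ has the sign of $X_iY_i$. Therefore
\[
\E\psi_i^2\le\E|\psi_i|=\E\,s_i\operatorname{sgn}(X_iY_i)=\tfrac2\pi\arcsin\rho=\tfrac23 .
\]
Unbiasedness and the Cauchy--Schwarz inequality give
\[
\rho^M=\E\Big[\phi\prod_is_i\Big]=\E\Big[\phi\prod_i\psi_i\Big]\le\|\phi\|_2\,(2/3)^{M/2}.
\]
So $\phi$ has second moment at least $(9/8)^M$ for some choice of signs, while its mean has modulus at most $1$.

(iii) Let $A$ be Haar distributed on the orthogonal group, so that $Y=AX$. Given $X^{(1)},\dots,X^{(N)}$ with $N<M$, choose a hyperplane reflection $F$ that fixes all of them. Then $AF$ has the same conditional law as $A$, produces the same data, and has the opposite determinant. So $\det(A)$ is a uniform sign independent of the data, and the Bayes risk is at least $1$.
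\end{proof}

\begin{remark}
Knowledge of $D$ cannot be dropped from theorem \ref{main}. Take $A=\alpha I$ and $D=\alpha I$, with $\alpha=1$ or $\alpha=2^{1/M}$. The permanents are $1$ and $2$. The relative entropy of the second law of $N$ samples with respect to the first is $\frac{NM}2(2^{1/M}-1-\log2^{1/M})\le N/(4M)$. So $o(M)$ samples cannot tell the two cases apart.
\end{remark}

\section{Discussion}

Theorems \ref{main} and \ref{lower} identify $\det D$ as the exact leading coefficient of the minimax risk. In \cite{MY} this quantity arises from a moment bound, and the program $(P_1)$ there minimizes it over all admissible $D$. Our results show that it is intrinsic to the samples, while the factor $3^M$ comes from the choice of estimator.

The algorithm is not practical as stated. We have not optimized the constants, and the exponent of $N$ in the running time exceeds $10^9$. It would be interesting to attain \eqref{mainbound} in time nearly linear in the size $MN$ of the data, and to find the true order of the correction term.

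Finally, the permanent and the determinant are the two extreme immanants. At constant accuracy, the first needs a bounded number of samples and the second needs at least $M$. We do not know how the sample complexity varies between them.

\end{document}
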